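\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{The trade-off between size and strength of convexifications for support vector machines with the 0--1 loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how strong a convex relaxation of a given size can be for the support vector machine with the 0--1 loss. The $n$ datapoints lie in the unit ball of $\R^p$. A relaxation may depend on the data, but it must serve every vector of misclassification penalties with total at most $\Lambda$. First, we give a conic quadratic relaxation of linear size with integrality gap $O(\Lambda^{1/3})$, and we reduce the gap to $O(\Lambda^{1/3-\epsilon})$ at the cost of a factor $3^p\Lambda^{3\epsilon p/2}$ in size. Our main result is that this trade-off is optimal, up to the constant in the exponent of the size. For fixed $p$ larger than a constant multiple of $1/\epsilon$ and for large $\Lambda$, there is an explicit dataset with at most $\Lambda^4$ points on which every semidefinite relaxation with gap at most $\Lambda^{1/3-\epsilon}$ has size $\Lambda^{\Omega(\epsilon p)}$. No complexity assumption is used. In particular, in large fixed dimension, a gap that depends only on $p$ requires size $n^{\Omega(p)}$ in the worst case. In contrast, at most $n$ of the rank-one constraints of Choi, Cepeda, G\'omez and Han, selected after the penalties are known, bound the optimal value within a factor $p+1$.
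\end{abstract}

\section{Introduction}
Let $\bm a_1,\dots,\bm a_n\in\R^p$ be datapoints with $\|\bm a_i\|_2\le 1$, where $\bm a_i$ is the feature vector of point $i$ multiplied by its label. For penalties $\bm c\in\R_+^n$, the support vector machine (SVM) with the 0--1 loss is the problem
\begin{equation}\label{eq:svm}
\zeta(\bm c):=\min_{\bm w\in\R^p}\;\|\bm w\|_2^2+\sum_{i=1}^n c_i\ind{\bm a_i^\top\bm w<1}.
\end{equation}
The choice $\bm c=\lambda\bm 1$ gives the problem behind the soft-margin classifier of Cortes and Vapnik \cite{cortes}. Other choices correspond to weighting, resampling or subsampling the data. Problem \eqref{eq:svm} asks for the minimum of the linear function $t+\bm c^\top\bm z$ over the mixed-integer set
\[
\mathcal Z:=\left\{(\bm w,t,\bm z)\in\R^p\times\R\times\{0,1\}^n:\; t\ge\|\bm w\|_2^2,\;\;(1-\bm a_i^\top\bm w)(1-z_i)\le0,\; i=1,\dots,n\right\}.
\]

Choi, Cepeda, G\'omez and Han \cite{choi} observe that the big-M relaxation of $\mathcal Z$ is almost uninformative. They propose semidefinite relaxations based on rank-one convexification, designed for data with many points and few features. Their relaxations form a hierarchy that becomes expensive after the first two levels. This raises the question of whether a different convexification could be small and strong at the same time, at least when $p$ is fixed. We answer this question for all semidefinite relaxations in the following sense.

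\begin{definition}\label{def:relax}
Fix the data and a budget $\Lambda\ge1$. A \emph{semidefinite relaxation of size $r$} is a set $\mathcal R\subseteq\R^p\times\R\times\R^n$ that contains every point of $\mathcal Z$ with $t\le\Lambda$, and is the projection of a set defined by linear equations and one linear matrix inequality of order $r$. Let $\zeta_{\mathcal R}(\bm c)$ be the infimum of $t+\bm c^\top\bm z$ over $\mathcal R$. The \emph{gap} of $\mathcal R$ is the least $\rho\ge1$ such that
\[
\zeta(\bm c)\le\rho\,\zeta_{\mathcal R}(\bm c)\qquad\text{for all }\bm c\in\R^n_+\text{ with }\bm 1^\top\bm c\le\Lambda,
\]
and is infinite if there is no such $\rho$.
\end{definition}

Linear and conic quadratic formulations are special cases, by using block diagonal matrices. Points with $t>\Lambda$ are never optimal, and we allow them to be cut off so that big-M formulations are covered. The additional variables and the coefficients may depend on the data in any way, and need not be efficiently computable. The essential restriction is that $\mathcal R$ does not depend on $\bm c$, as is the case for convex hulls and for the relaxations in \cite{choi}. Without this restriction, the single inequality $t+\bm c^\top\bm z\ge\zeta(\bm c)$ would be exact.

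\paragraph{Contributions and outline}
We show that, in the worst case, a gap of $\Lambda^{1/3-\epsilon}$ costs a factor $\Lambda^{\Theta(\epsilon p)}$ in size. The upper bound holds for all data. For $\epsilon=0$ it is a relaxation of linear size with gap $O(\Lambda^{1/3})$, whereas the big-M relaxation and the first $p$ levels of the rank-one hierarchy can have gaps of order $\Lambda^{1/2}$. The lower bound is the main result. It holds on an explicit dataset, for fixed $p$ larger than a constant multiple of $1/\epsilon$ and for large $\Lambda$. Thus no family of semidefinite relaxations of size $g(p)\,n^{O(1)}$ improves the exponent $1/3$, whatever the function $g$. We also show that the obstruction disappears when rank-one constraints are generated as cutting planes for a given $\bm c$.

In \S\ref{sec:svm} we examine the existing relaxations and state the results, and in \S\ref{sec:background} we discuss related work. The upper bound is proved in \S\ref{sec:upper} and the lower bound in \S\ref{sec:lower}. Cutting planes are treated in \S\ref{sec:cuts}, and \S\ref{sec:conclusions} concludes.

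\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $z(S)=\sum_{i\in S}z_i$. The matrix with rows $\bm a_i^\top$ is $\bm A$, and $\bm e_i$ is a standard basis vector. A subscript $S$ denotes a subvector or a principal submatrix. The Frobenius norm is $\|\cdot\|_F$, and $\bm C^{1/2}$ is the positive semidefinite square root of $\bm C\succeq\bm0$. Expectations are taken with respect to uniform distributions. For a function $C$ with values in a Euclidean space, $\|C\|_{L_2}=(\E\|C\|^2)^{1/2}$ and $\|C\|_\infty=\sup\|C\|$, where matrices carry the Frobenius norm.

\section{Relaxations of support vector machines}\label{sec:svm}

\subsection{Big-M and rank-one formulations}
The formulation of Brooks \cite{brooks} uses the constraints $\bm a_i^\top\bm w\ge1-Mz_i$. With $M=1+\sqrt\Lambda$ it is a relaxation in the sense of Definition~\ref{def:relax}. For two opposite datapoints with penalty $\Lambda/2$ each, the point $\bm w=\bm 0$, $\bm z=\bm 1/M$ shows that its gap is at least $\sqrt\Lambda/2$.

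Given a collection $\mathcal L$ of subsets of $[n]$, the rank-one relaxation $\mathcal R_{\mathcal L}$ of \cite{choi} is defined as follows. It contains the points $(\bm w,t,\bm z)$ with $\bm z\in[0,1]^n$ for which there are a matrix $\bm W\succeq\bm w\bm w^\top$ with $t\ge\tr\bm W$ and vectors $\bm g^L$ such that
\begin{equation}\label{eq:rankone}
\bm x_L\le\bm g^L,\qquad
\begin{pmatrix}z(L)&-(\bm g^L)^\top\\-\bm g^L&\bm X_L\end{pmatrix}\succeq\bm 0\qquad\forall L\in\mathcal L.
\end{equation}
Here $\bm x=\bm 1-\bm A\bm w$ and $\bm X=\bm 1\bm 1^\top-\bm A\bm w\bm 1^\top-\bm 1\bm w^\top\bm A^\top+\bm A\bm W\bm A^\top$. \emph{Level $\kappa$} of the hierarchy uses all sets with at most $\kappa$ elements.

\begin{proposition}\label{prop:half}
If $1\le\kappa\le p$ and $\Lambda\ge\kappa^2$, there is a dataset on which level $\kappa$ has gap at least $\sqrt\Lambda/(2\kappa(\kappa+1))$.
\end{proposition}
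\begin{proof}
Padding with zero coordinates, we may assume $p=\kappa$. Take $\kappa+1$ unit vectors with pairwise inner products $-1/\kappa$, and let $c_i=\Lambda/(\kappa+1)$. The vectors sum to zero, so $\zeta(\bm c)\ge\Lambda/(\kappa+1)$. Set $\bm w=\bm0$, $\bm W=\sqrt\Lambda\,\bm I$, $z_i=\kappa/\sqrt\Lambda$ and $\bm g^L=\bm1$. The Gram matrix of at most $\kappa$ of the vectors has smallest eigenvalue at least $1/\kappa$. Hence $\bm X_L\succeq(\sqrt\Lambda/\kappa)\bm I$ and $\bm 1^\top\bm X_L^{-1}\bm 1\le z(L)$, so \eqref{eq:rankone} holds. The objective value is $2\kappa\sqrt\Lambda$.
\end{proof}

\subsection{The trade-off between size and gap}

\begin{theorem}[Upper bound]\label{thm:upper}
For every dataset in the unit ball, every $\Lambda\ge1$ and every $\epsilon\in[0,1/3]$, there is a conic quadratic relaxation with gap at most $8\Lambda^{1/3-\epsilon}$ and size $O\big((n+p)\,3^p\Lambda^{3\epsilon p/2}\big)$. For $\epsilon=0$ the size is $O(n+p)$.
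\end{theorem}

The dataset for the lower bound consists of the sparse points of a grid. For a positive integer $J$, let
\[
\mathcal D(p,J):=\left\{\frac{\bm g}{4J}:\;\bm g\in\Z^p,\;\max_j|g_j|\le J,\;1\le|\supp(\bm g)|\le10\right\}.
\]
This set lies in the unit ball and has at most $(p(2J+1))^{10}$ points.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property. Let $\epsilon\in(0,1/3]$ and $p\ge1/(\gamma\epsilon)$, and let $\Lambda$ be sufficiently large in terms of $p$ and $\epsilon$. Then the dataset $\mathcal D(p,\lceil\Lambda^{1/3}\rceil)$ has at most $\Lambda^4$ points, and every semidefinite relaxation for it of size at most $\Lambda^{\gamma\epsilon p}$ has gap larger than $\Lambda^{1/3-\epsilon}$.
\end{theorem}

The penalty vector that exhibits the gap is constant on its support. It therefore describes an unweighted SVM problem on a subset of the data. The theorem can also be stated in terms of the number of datapoints.

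\begin{corollary}\label{cor:n}
Let $p\ge6/\gamma$ be fixed. For every sufficiently large $n$ there are $n$ points in the unit ball of $\R^p$ such that, for the budget $\Lambda=n^{1/4}$, every semidefinite relaxation of size at most $n^{\gamma p/24}$ has gap larger than $n^{1/24}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\epsilon=1/6$, and add arbitrary points until there are $n$. Projecting out the variables $z_i$ of the added points turns a relaxation for the larger dataset into one for the smaller dataset, without increasing the size or the gap.
\end{proof}

The situation is different when constraints may be chosen for a given objective.

\begin{theorem}[Cutting planes]\label{thm:cuts}
For every dataset and every $\bm c\in\R^n_+$ there is a collection $\mathcal L$ of at most $n$ sets, each with at most $p+1$ elements, such that $\zeta(\bm c)\le(p+1)\,\zeta_{\mathcal R_{\mathcal L}}(\bm c)$. For rational input, $\mathcal L$ can be computed in polynomial time.
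\end{theorem}

In particular, level $p+1$ of the rank-one hierarchy has gap at most $p+1$ for every budget, and it has size $O(n^{p+1})$ for fixed $p$. By Corollary~\ref{cor:n}, no choice of additional variables achieves a comparable guarantee with size $n^{o(p)}$.

\section{Background on convexification and its limits}\label{sec:background}

\paragraph{Convexification for classification}
The relaxations in \cite{choi} extend the perspective reformulation \cite{frangioni} and rank-one convexification \cite{atamturk} from sparsity indicators to sign indicators. In learning theory, the hinge loss is known to approximate the margin error within a factor proportional to the inverse of the margin. This factor is essentially optimal among convex losses \cite{bendavid} and, up to logarithmic factors, among kernel methods \cite{daniely}. Those lower bounds do not cover arbitrary extended formulations. The relaxation in \S\ref{sec:upper} combines the analysis of the hinge loss with a variable margin, as in the $\nu$-SVM \cite{scholkopf}, and with disjunctive programming \cite{ceria}.

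Inequalities derived from infeasible subsystems are a standard substitute for big-M constraints \cite{codato}. Deleting such subsystems one at a time gives a $(p+1)$-approximation of the least number of violated inequalities \cite{amaldi}. Theorem~\ref{thm:cuts} adapts this argument, in the weighted form of \cite{baryehuda}, to the quadratic objective.

\paragraph{Lower bounds for semidefinite formulations}
Small semidefinite formulations give small positive semidefinite factorizations of slack matrices \cite{gouveia}. Lee, Raghavendra and Steurer \cite{lrs} showed how to turn such factorizations into sums of squares of low degree, and we follow this plan. Much stronger bounds were obtained recently: exponential ones for the perfect matching polytope \cite{openai}, and nearly exponential ones for approximating constraint satisfaction problems \cite{kothari}; see also \cite{bounded}. In \S\ref{sec:lifting} we take matrix square roots one block of variables at a time. We attribute this idea to that recent line of work, beginning with \cite{openai}, and claim no novelty for it. The version we need is proved in full.

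In those results, the bound grows because the number of underlying decision variables grows. Here the classifier has a fixed number $p$ of coordinates, and the gap must be determined up to a factor $\Lambda^\epsilon$. Two further ingredients are needed. The first is an encoding of an integer by a point and a plane in $\R^3$. It is a continuous version of the matrix used by Hatami, Hosseini and Lovett \cite{hatami} to separate sign rank from discrepancy. The second is a nearly sharp bound on what sums of squares of local functions can certify about integer flows. Its starting point is the argument of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck} for parity constraints. That argument cannot hold exactly in our setting, since our system is refuted by adding up its inequalities. Related results on the magnitude of coefficients in Sherali--Adams and sum-of-squares proofs appear in \cite{goos,raghavendra}.

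\section{Normalized conic quadratic relaxations}\label{sec:upper}

A big-M formulation divides the violation $1-\bm a_i^\top\bm w$ by a constant. We divide it by a quantity that grows with $\|\bm w\|_2$, and take the reciprocal of this quantity as a variable.

Let $\eta\in(0,1]$, and let $\mathcal N$ be a finite set such that every unit vector is within distance $\eta$ of a point of $\mathcal N$. The usual volume argument gives $|\mathcal N|\le(3/\eta)^p$, and for $\eta=1$ we take $\mathcal N=\{\bm 0\}$. For $\bm\nu\in\mathcal N$, let $I_{\bm\nu}=\{i:\bm a_i^\top\bm\nu\le-\eta\}$. Define $\mathcal R_{\bm\nu}$ as the set of points $(\bm w,t,\bm z)$ with $\bm z\in[0,1]^n$ for which there are $\theta,\rho\ge0$ and $\bm u\in\R^p$ such that
\begin{subequations}\label{eq:normalized}
\begin{align}
&t\ge\|\bm w\|_2^2,\qquad t\ge\rho^2,\qquad\theta(1+2\eta\rho)\ge1,\qquad2\eta\|\bm u\|_2\le1-\theta,\label{eq:normalized1}\\
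&z_i=1\quad\forall i\in I_{\bm\nu},\qquad z_i\ge\theta-\bm a_i^\top\bm u\quad\forall i\notin I_{\bm\nu}.\label{eq:normalized2}
\end{align}
\end{subequations}

\begin{proposition}[Validity]\label{prop:valid}
Every point of $\mathcal Z$ belongs to $\mathcal R_{\bm\nu}$ for some $\bm\nu\in\mathcal N$.
\end{proposition}
\begin{proof}
Given $(\bm w,t,\bm z)\in\mathcal Z$, set $\rho=\|\bm w\|_2$, $\theta=1/(1+2\eta\rho)$ and $\bm u=\theta\bm w$. Then \eqref{eq:normalized1} holds. Choose $\bm\nu$ with $\|\bm w-\rho\bm\nu\|_2\le\eta\rho$. If $i\in I_{\bm\nu}$, then $\bm a_i^\top\bm w\le0$ and so $z_i=1$. If $i\notin I_{\bm\nu}$, then $\bm a_i^\top\bm w\ge-2\eta\rho$. Thus $\theta-\bm a_i^\top\bm u=\theta(1-\bm a_i^\top\bm w)$ is at most one, and it is nonpositive when $z_i=0$.
\end{proof}

\begin{proposition}[Strength]\label{prop:strength}
If $(\bm w,t,\bm z)\in\mathcal R_{\bm\nu}$, $\bm c\ge\bm0$ and $\bm1^\top\bm c\le\Lambda$, then $\zeta(\bm c)\le(4+4\eta^{2/3}\Lambda^{1/3})(t+\bm c^\top\bm z)$.
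\end{proposition}
\begin{proof}
Let $s=t+\bm c^\top\bm z$ and $\hat{\bm w}=2\bm u/\theta$. By \eqref{eq:normalized1}, $0<\theta\le1$ and $\|\hat{\bm w}\|_2\le(1/\theta-1)/\eta\le2\rho$. If $\bm a_i^\top\hat{\bm w}<1$, then $z_i\ge\theta/2$ by \eqref{eq:normalized2}. Evaluating \eqref{eq:svm} at $\hat{\bm w}$ gives
\[
\zeta(\bm c)\le4t+2(1+2\eta\sqrt t)\,\bm c^\top\bm z\le(4+4\eta\sqrt s)\,s .
\]
This proves the claim if $s\le(\Lambda/\eta)^{2/3}$. Otherwise, the zero classifier gives $\zeta(\bm c)\le\Lambda\le\eta^{2/3}\Lambda^{1/3}s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\eta=\Lambda^{-3\epsilon/2}$ and $\mathcal R=\conv\bigcup_{\bm\nu\in\mathcal N}\mathcal R_{\bm\nu}$. By Propositions~\ref{prop:valid} and~\ref{prop:strength}, $\mathcal R$ contains $\mathcal Z$ and has gap at most $4+4\Lambda^{1/3-\epsilon}\le8\Lambda^{1/3-\epsilon}$. To represent $\mathcal R$, use one homogenized copy of \eqref{eq:normalized} for each $\bm\nu$, with weights summing to one \cite{ceria}. A copy of weight zero can only increase $t$, so the representation is exact. Each copy is conic quadratic and has size $O(n+p)$.
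\end{proof}

\begin{remark}[Interpretation as a loss function]
For $\eta=1$, the substitution $\bm v=\bm u/\theta$ shows that the relaxation has value
\[
\min_{\|\bm v\|_2\le\rho}\;\rho^2+\sum_{i=1}^nc_i\,\frac{\max\{0,1-\bm a_i^\top\bm v\}}{1+2\rho}.
\]
This is the hinge loss, rescaled so that no point contributes more than its penalty. The classifier is read from $\bm u/\theta$ rather than from $\bm w$.
\end{remark}

\section{Lower bound for semidefinite relaxations}\label{sec:lower}

The proof has four steps. In \S\ref{sec:flow} we introduce an infeasible system of flow inequalities in integers of magnitude about $N$. At least one inequality is always violated, but sums of squares of local functions certify a lower bound of only about $1/N$ on the number of violations. In \S\ref{sec:planes} we encode each flow value with three coordinates of the classifier. In \S\ref{sec:lifting} we show that, under this encoding, a small semidefinite certificate is close to a sum of squares of local functions. In \S\ref{sec:proof} we combine these facts.

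\subsection{A flow problem with weak local certificates}\label{sec:flow}

There is a constant $h_0\in(0,1]$ such that, for every even $m\ge4$, some simple cubic graph on $m$ vertices has at least $h_0|U|$ edges leaving each vertex set $U$ with $|U|\le m/2$. For large $m$ this follows from \cite{bollobas}. For the finitely many other values, any connected cubic graph will do after decreasing $h_0$. Fix such a graph $G=(V,E)$ and let
\[
\ell=|E|=3m/2,\qquad D=\lfloor h_0m/13\rfloor .
\]
We assume $D\ge2$. Orient the edges arbitrarily, let $\partial\in\{0,\pm1\}^{V\times E}$ be the incidence matrix, and fix a vertex $o$.

Let $N=2^k\ge8$ and $\Omega=\{-N/2,\dots,N/2-1\}$. For $\bm x\in\Omega^E$, define
\[
f_v(\bm x)=\begin{cases}1&\text{if }(\partial\bm x)_v<\ind{v=o},\\0&\text{otherwise,}\end{cases}
\qquad\qquad f(\bm x)=\sum_{v\in V}f_v(\bm x).
\]
The entries of $\partial\bm x$ sum to zero, so $1\le f\le m$. A function on $\Omega^E$ is \emph{$T$-local} if it depends only on $\bm x_T$. It has \emph{degree at most $D$} if it is a sum of $T$-local functions with $|T|\le D$.

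\begin{proposition}\label{prop:sos}
There is an absolute constant $C_0$ with the following property. If $\delta\ge0$ and a real vector-valued function $\bm q$ of degree at most $D$ satisfies
\[
\left|f(\bm x)-\delta-\|\bm q(\bm x)\|_2^2\right|\le1/N\qquad\forall\bm x\in\Omega^E,
\]
then $\delta\le C_0^\ell\,k/N$.
\end{proposition}

To prove it, we route one unit of flow from $o$ to a sink and add a random circulation with a slowly varying density. A local function can then hardly detect the position of the sink.

\paragraph{Moving the sink}
If $T\subseteq E$ and $|T|\le3D$, then $G-T$ has a component $V_T$ with more than $3m/4$ vertices. Otherwise some union of components would have between $m/4$ and $3m/4$ vertices, and $T$ would contain the at least $h_0m/4>3D$ edges that leave it. Note that $V_{T'}\subseteq V_T$ when $T\subseteq T'$. Fix a vertex $v_T\in V_T$ for each such $T$, with $v_\emptyset=o$.

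Identify $\Omega$ with $\Z_N$; the functions $f_v$ are still evaluated on the integer representatives. For $v\in V$, let
\[
\mathcal G_v=\{\bm x\in\Z_N^E:\partial\bm x\equiv\bm e_o-\bm e_v\bmod N\},
\]
and let $\E_v$ denote the average over $\mathcal G_v$. Each $\mathcal G_v$ is a coset of the group $\mathcal G_o$. If $v,v'\in V_T$, a path between them in $G-T$ gives a vector $\bm\pi$ such that
\begin{equation}\label{eq:shift}
\bm\pi\in\{0,\pm1\}^E,\qquad\bm\pi_T=\bm0,\qquad\mathcal G_{v'}=\mathcal G_v+\bm\pi.
\end{equation}
In particular, if $g$ is $T$-local, then $\E_vg$ is the same for all $v\in V_T$.

For $\bm\theta\in\Z_N^E$, let
\[
\chi_{\bm\theta}(\bm x)=\omega^{\bm\theta^\top\bm x},\qquad|\bm\theta|_T=\sum_{e\notin T}|1-\omega^{\theta_e}|,\qquad\text{where }\omega=e^{2\pi\mathrm i/N}.
\]
The function $|\cdot|_T$ is symmetric and subadditive. Let $\mathcal G^\perp$ be the group of all $\bm\theta$ with $\chi_{\bm\theta}=1$ on $\mathcal G_o$. If $\bm\theta\notin\mathcal G^\perp$, then $\E_v\chi_{\bm\theta}=0$. If $\bm\theta\in\mathcal G^\perp$, then $\chi_{\bm\theta}$ has a constant value $\chi_{\bm\theta}[v]$ on $\mathcal G_v$, and \eqref{eq:shift} gives
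\begin{equation}\label{eq:phase}
\big|\chi_{\bm\theta}[v]-\chi_{\bm\theta}[v']\big|\le|\bm\theta|_T\qquad\forall v,v'\in V_T.
\end{equation}

\paragraph{A weight that turns congruences into equations}
Let $\psi(x)=\max\{0,1-4|x|/N\}$ for $x\in\Omega$, and define
\[
\Psi(\bm x)=\prod_{e\in E}\psi(x_e)=\sum_{\bm\xi\in\Z_N^E}\widehat\Psi(\bm\xi)\chi_{\bm\xi}(\bm x),\qquad\varrho=8\ell k/N.
\]

\begin{lemma}\label{lem:weight}
The following statements hold.
\begin{itemize}
\item[(a)] $|\Psi(\bm x+\bm\pi)^2-\Psi(\bm x)^2|\le\varrho$ for all $\bm x$ and all $\bm\pi\in\{0,\pm1\}^E$.
\item[(b)] $\widehat\Psi\ge0$, $\sum_{\bm\xi}\widehat\Psi(\bm\xi)=1$ and $\sum_{\bm\xi}\widehat\Psi(\bm\xi)|\bm\xi|_\emptyset\le\varrho$.
\item[(c)] $\E_o\Psi^2\ge16^{-\ell}$.
\item[(d)] $\E_{v'}[\Psi^2f_v]=0$ whenever $v'\ne v$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because $0\le\psi\le1$ and $\psi$ changes by at most $4/N$ in one step of $\Z_N$.

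For (b), let $\iota$ be the indicator of $N/4$ consecutive residues. Since $\psi$ is a multiple of its autocorrelation, $\widehat\psi=4|\widehat\iota\,|^2\ge0$. Also $\sum_\xi\widehat\psi(\xi)=\psi(0)=1$. For $\xi\in\Omega\setminus\{0\}$ we have $|\widehat\iota(\xi)|\le2/(N|1-\omega^\xi|)$ and $|1-\omega^\xi|\ge4|\xi|/N$. Hence
\[
\sum_\xi\widehat\psi(\xi)|1-\omega^\xi|\le\sum_{\xi\ne0}\frac{4}{N|\xi|}\le\frac{8k}{N}.
\]
The claim follows because $\widehat\Psi$ is the product of $\ell$ copies of $\widehat\psi$.

For (c), we have $\E_o\Psi=\sum_{\bm\xi\in\mathcal G^\perp}\widehat\Psi(\bm\xi)\ge\widehat\Psi(\bm0)=4^{-\ell}$, and $\E_o\Psi^2\ge(\E_o\Psi)^2$.

For (d), let $\bm x\in\mathcal G_{v'}$ with $\Psi(\bm x)>0$. Then $|x_e|\le N/4-1$ for all $e$. The integer $(\partial\bm x)_v-\ind{v=o}$ is divisible by $N$ and smaller than $N$ in absolute value, so it is zero.
\end{proof}

The next lemma is the main step. The inner products of local functions must be computed with different sinks, but together they almost form a Gram matrix.

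\begin{lemma}\label{lem:gram}
For each $T$ with $|T|\le D$, let $\bm q_T$ be a $T$-local function with values in a common real Euclidean space and $\|\bm q_T\|_\infty\le K$. There are complex vectors $\bm Y_T$ such that
\[
\left|\E_v\big[\Psi^2\langle\bm q_T,\bm q_{T'}\rangle\big]-\langle\bm Y_T,\bm Y_{T'}\rangle\right|\le6K^2\varrho\qquad\text{for all }T,T'\text{ and all }v\in V_{T\cup T'}.
\]
\end{lemma}
\begin{proof}
Inner products are conjugate linear in the second argument. In each coset of $\mathcal G^\perp$, choose an element $\bm\theta$ and a set $T_{\bm\theta}$ that jointly minimize $|\bm\theta|_T$ over the coset and over all $|T|\le D$. Let $\Theta$ be the set of chosen elements. The characters $\chi_{\bm\theta}$ with $\bm\theta\in\Theta$ form an orthonormal basis of the functions on $\mathcal G_v$, for every $v$. Define $\bm Y_T=(\bm Y_T(\bm\theta))_{\bm\theta\in\Theta}$ by
\[
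\bm Y_T(\bm\theta)=\E_{v_{T\cup T_{\bm\theta}}}\big[\Psi\,\bm q_T\,\overline{\chi_{\bm\theta}}\big].
\]

Fix $T$, $\bm\xi\in\Z_N^E$ and $\bm\theta\in\Theta$. The function $\bm q_T$ is a combination of characters $\chi_{\bm\alpha}$ with $\supp(\bm\alpha)\subseteq T$. If no such $\bm\alpha$ satisfies $\bm\alpha+\bm\xi-\bm\theta\in\mathcal G^\perp$, then $\E_v[\chi_{\bm\xi}\bm q_T\overline{\chi_{\bm\theta}}]=\bm0$ for all $v$, and we set $\bm\phi(\bm\xi,\bm\theta)=\bm0$. Otherwise fix such an $\bm\alpha$, and let $\sigma_v=\chi_{\bm\alpha+\bm\xi-\bm\theta}[v]$. Then
\[
\E_v\big[\chi_{\bm\xi}\,\bm q_T\,\overline{\chi_{\bm\theta}}\big]=\sigma_v\,\bm\phi(\bm\xi,\bm\theta)\qquad\forall v\in V_T,
\]
where $\bm\phi(\bm\xi,\bm\theta)=\E_v[\bm q_T\overline{\chi_{\bm\alpha}}]$ is the average of a $T$-local function, and so does not depend on $v\in V_T$. Moreover, $\bm\alpha+\bm\xi$ lies in the coset of $\bm\theta$, so minimality gives
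\begin{equation}\label{eq:minimal}
|\bm\theta|_{T_{\bm\theta}}\le|\bm\alpha+\bm\xi|_T\le|\bm\xi|_\emptyset.
\end{equation}
By Parseval's identity on $\mathcal G_{v_T}$,
\begin{equation}\label{eq:parseval}
\sum_{\bm\theta\in\Theta}\|\bm\phi(\bm\xi,\bm\theta)\|_2^2\le K^2\qquad\forall\bm\xi.
\end{equation}

Define $\bm\alpha'$, $\sigma'_v$ and $\bm\phi'(\bm\xi',\bm\theta)$ in the same way from $T'$, $\bm\xi'$ and $\bm\theta$. Let $v\in V_{T\cup T'}$, and write $v_1=v_{T\cup T_{\bm\theta}}$ and $v_2=v_{T'\cup T_{\bm\theta}}$. Expanding both factors $\Psi$ and using Parseval's identity on $\mathcal G_v$, we obtain
\begin{equation}\label{eq:difference}
\E_v\big[\Psi^2\langle\bm q_T,\bm q_{T'}\rangle\big]-\langle\bm Y_T,\bm Y_{T'}\rangle
=\sum_{\bm\xi,\bm\xi'}\widehat\Psi(\bm\xi)\widehat\Psi(\bm\xi')\sum_{\bm\theta}\big(\sigma_v\overline{\sigma'_v}-\sigma_{v_1}\overline{\sigma'_{v_2}}\big)\big\langle\bm\phi(\bm\xi,\bm\theta),\bm\phi'(\bm\xi',\bm\theta)\big\rangle,
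\end{equation}
where the inner sum runs over the $\bm\theta\in\Theta$ for which both $\bm\alpha$ and $\bm\alpha'$ exist.

Consider one term. The vertex $v_0=v_{T\cup T'\cup T_{\bm\theta}}$ belongs to each of $V_{T\cup T'}$, $V_{T\cup T_{\bm\theta}}$ and $V_{T'\cup T_{\bm\theta}}$. The product $\sigma_v\overline{\sigma'_v}$ equals $\chi_{\bm\alpha-\bm\alpha'+\bm\xi-\bm\xi'}[v]$, in which $\bm\theta$ has cancelled. Hence \eqref{eq:phase} and \eqref{eq:minimal} give
\[
\big|\sigma_v\overline{\sigma'_v}-\sigma_{v_0}\overline{\sigma'_{v_0}}\big|\le|\bm\xi|_\emptyset+|\bm\xi'|_\emptyset,\qquad
|\sigma_{v_1}-\sigma_{v_0}|\le2|\bm\xi|_\emptyset,\qquad
|\sigma'_{v_2}-\sigma'_{v_0}|\le2|\bm\xi'|_\emptyset.
\]
The difference of phases in \eqref{eq:difference} is therefore at most $3(|\bm\xi|_\emptyset+|\bm\xi'|_\emptyset)$ in absolute value. By the Cauchy--Schwarz inequality and \eqref{eq:parseval}, the inner sum is at most $3K^2(|\bm\xi|_\emptyset+|\bm\xi'|_\emptyset)$ in absolute value. Lemma~\ref{lem:weight}(b) completes the proof.
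\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sos}]
Let $\mathsf A_e$ be the operator that averages over $x_e\in\Omega$, and let $\Delta_S=\prod_{e\in S}(\mathsf I-\mathsf A_e)\prod_{e\notin S}\mathsf A_e$ for $S\subseteq E$. Every function satisfies $g=\sum_S\Delta_Sg$, where $\Delta_Sg$ is $S$-local and $\|\Delta_Sg\|_\infty\le2^{|S|}\|g\|_\infty$. If $g$ is $T$-local, then $\Delta_Sg=0$ unless $S\subseteq T$. Define the linear functional
\[
\Phi(g)=\sum_{|S|\le2D}\E_{v_S}\big[\Psi^2\,\Delta_Sg\big].
\]
Then $|\Phi(g)|\le3^\ell\|g\|_\infty$, and $\Phi(1)\ge16^{-\ell}$ by Lemma~\ref{lem:weight}(c).

Suppose that $g$ is $T$-local with $|T|\le2D$, and let $v\in V_T$. For each $S\subseteq T$, both $v$ and $v_S$ lie in $V_S$. The shift \eqref{eq:shift} between them leaves $\Delta_Sg$ unchanged, and it changes $\Psi^2$ by at most $\varrho$. Summing over $S$ gives
\begin{equation}\label{eq:consistent}
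\left|\Phi(g)-\E_v[\Psi^2g]\right|\le3^\ell\varrho\,\|g\|_\infty.
\end{equation}

The function $f_v$ is $T$-local for the set $T$ of the three edges at $v$, and $v\notin V_T$. Thus \eqref{eq:consistent} and Lemma~\ref{lem:weight}(d) give $\Phi(f)\le m3^\ell\varrho$.

Next, $\|\bm q\|_\infty^2\le m+1$ by assumption. We have $\bm q=\sum_{|T|\le D}\bm q_T$ with $\bm q_T=\Delta_T\bm q$, and Lemma~\ref{lem:gram} applies with $K^2=4^\ell(m+1)$. There are at most $4^\ell$ pairs $(T,T')$, so that lemma and \eqref{eq:consistent} give
\[
\Phi(\|\bm q\|_2^2)\ge\Big\|\sum_T\bm Y_T\Big\|_2^2-4^\ell(3^\ell+6)K^2\varrho\ge-4^\ell(3^\ell+6)K^2\varrho.
\]
Applying $\Phi$ to $f-\delta-\|\bm q\|_2^2$, we conclude that
\[
16^{-\ell}\delta\le m3^\ell\varrho+4^\ell(3^\ell+6)K^2\varrho+3^\ell/N.
\]
Since $m\le\ell$ and $\varrho=8\ell k/N$, the proposition follows.
\end{proof}

\subsection{Averaging over planes}\label{sec:planes}

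Let $M\ge N$ be an integer, and define
\[
\mathcal B=[0,1]^2\times[-1,4],\qquad\mathcal H=[M]^2\times[0,M].
\]
A pair $H=(\bm s,h)\in\mathcal H$ assigns to a point $\bm b=(\bm u,y)\in\mathcal B$ the value $My-\bm s^\top\bm u-h$. The points with a given value $x\in\Omega$ lie on a plane and have the form
\[
\bm b(H,x,\bm u)=\left(\bm u,\frac{x+h+\bm s^\top\bm u}{M}\right)\in\mathcal B,\qquad\bm u\in[0,1]^2 .
\]
For a bounded Borel function $C$ on $\mathcal B$ with values in a Euclidean space, define a function on $\mathcal H$ by
\[
(\mathsf P_xC)(H)=\E_{\bm u}\,C(\bm b(H,x,\bm u)).
\]
For a typical $H$, these averages vary slowly with $x$, however irregular $C$ is. This is a form of the smoothing property of the Radon transform in $\R^3$.

\begin{lemma}\label{lem:planes}
For all $x,x'\in\Omega$,
\[
\|\mathsf P_xC\|_{L_2}\le3\|C\|_{L_2}\qquad\text{and}\qquad\|\mathsf P_xC-\mathsf P_{x'}C\|_{L_2}\le\frac{21|x-x'|}{M}\|C\|_{L_2}.
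\]
\end{lemma}
\begin{proof}
It suffices to treat scalar functions. Let $c(\bm u,y)=C(\bm u,y/M)$, extended by zero to all $y\in\R$, so that $\int\E_{\bm u}c(\bm u,y)^2\,dy=5M\|C\|_{L_2}^2$. Let $g_{\bm s}(y)=\E_{\bm u}c(\bm u,y+\bm s^\top\bm u)$. Then $(\mathsf P_xC)(\bm s,h)=g_{\bm s}(x+h)$. The average of a nonnegative function over $h\in[0,M]$ is at most $1/M$ times its integral over $\R$. Jensen's inequality therefore gives $\|\mathsf P_xC\|_{L_2}^2\le5\|C\|_{L_2}^2$.

For the second bound, we claim that for $\theta\ne0$ and square integrable $\varphi$,
\begin{equation}\label{eq:sieve}
\sum_{\bm s\in\Z^2}\left|\int_{[0,1]^2}\varphi(\bm u)e^{2\pi\mathrm i\theta\bm s^\top\bm u}d\bm u\right|^2\le\left(1+\frac1{|\theta|}\right)^2\int_{[0,1]^2}|\varphi|^2.
\end{equation}
Split $[0,1]^2$ into $\lceil|\theta|\rceil^2$ squares of side at most $1/|\theta|$. If $\varphi$ is supported on one of them, Parseval's identity on a square of side $1/|\theta|$ shows that the left side equals $\theta^{-2}\int|\varphi|^2$. The Cauchy--Schwarz inequality over the squares then gives \eqref{eq:sieve}, since $\lceil|\theta|\rceil/|\theta|\le1+1/|\theta|$.

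Taking Fourier transforms in $y$, we have $\widehat g_{\bm s}(\theta)=\E_{\bm u}[\widehat c(\bm u,\theta)e^{2\pi\mathrm i\theta\bm s^\top\bm u}]$. By \eqref{eq:sieve},
\[
\E_{\bm s}|\widehat g_{\bm s}(\theta)|^2\le M^{-2}(1+1/|\theta|)^2\,\E_{\bm u}|\widehat c(\bm u,\theta)|^2.
\]
For distinct integers $x$ and $x'$,
\[
\big|e^{2\pi\mathrm i\theta x}-e^{2\pi\mathrm i\theta x'}\big|(1+1/|\theta|)\le2+2\pi|x-x'|\le9|x-x'|.
\]
Plancherel's theorem now gives $\|\mathsf P_xC-\mathsf P_{x'}C\|_{L_2}^2\le5\,(9|x-x'|/M)^2\|C\|_{L_2}^2$, and $9\sqrt5<21$.
\end{proof}

\subsection{From semidefinite certificates to local certificates}\label{sec:lifting}

We use one copy of the encoding for each edge. For $\bm H\in\mathcal H^E$, $\bm x\in\Omega^E$ and $\bm u\in([0,1]^2)^E$, let $\bm b(\bm H,\bm x,\bm u)\in\mathcal B^E$ have blocks $\bm b(H_e,x_e,\bm u_e)$.

We need an inequality of Powers--St\o rmer type \cite{powers}: if $\bm U,\bm U'\succeq\bm0$, then
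\begin{equation}\label{eq:ps}
\|(\bm U-\bm U')^2\|_F\le\|\bm U^2-\bm U'^2\|_F.
\end{equation}
To verify it, work in an orthonormal eigenbasis of $\bm U-\bm U'$, with eigenvalues $d_j$. The $j$th diagonal entry of $\bm U^2-\bm U'^2$ is $d_j(\bm U+\bm U')_{jj}$, and $(\bm U+\bm U')_{jj}\ge|d_j|$. Thus the square of the right side is at least $\sum_jd_j^4$.

\begin{proposition}\label{prop:lifting}
Suppose that $\beta:=k\sqrt{N/M}\le1$. Let $\bm B$ be a Borel function from $\mathcal B^E$ to the positive semidefinite matrices of order $r$, with $\tr\bm B\le r$ everywhere. Then there is $\bm H\in\mathcal H^E$ with the following property. For every $\bm F\succeq\bm0$ there is a real vector-valued function $\bm q$ of degree at most $D$ such that
\[
\Big|\E_{\bm u}\big\langle\bm F,\bm B(\bm b(\bm H,\bm x,\bm u))\big\rangle-\|\bm q(\bm x)\|_2^2\Big|\le2\cdot28^\ell\,r\,\beta^D\tr\bm F\qquad\forall\bm x\in\Omega^E.
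\]
\end{proposition}
\begin{proof}
\emph{A tree on $\Omega$.} Let $x_*=-N/2$ be the root. For $x\ne x_*$, define the parent $x^-$ by requiring that $x-x^-$ be the largest power of two dividing $x-x_*$. The tree has depth $k$, and $\sum_{x\ne x_*}(x-x^-)=kN/2$. Let $\tau=M/(kN)$ and define $\bm v(x)\in\R^\Omega$ by
\[
\bm v(x)=\bm e_{x_*}+\bm v^\circ(x),\qquad\bm v^\circ(x)=\tau^{-1/2}\sum_{x'}\bm e_{x'},
\]
where $x'$ runs over the path from $x$ to the root, with the root excluded. Then $\bm v^\circ(x)$ is orthogonal to $\bm e_{x_*}$, and $\|\bm v^\circ(x)\|_2^2\le k/\tau=\beta^2$.

\emph{One edge at a time.} Number the edges $1,\dots,\ell$, and let $\bm\Gamma_0=\bm B$. We construct bounded Borel functions $\bm\Gamma_i(H_1,\dots,H_i,\bm b_{i+1},\dots,\bm b_\ell)$ whose values are positive semidefinite matrices of order $N^ir$. Regard $\bm\Gamma_{i-1}$ as a function $\bm C$ of $\bm b_i$, with its other arguments fixed, and set
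\[
\bm U_x=\big((\mathsf P_x\bm C)(H_i)\big)^{1/2},\qquad\bm R_{x_*}=\bm U_{x_*},\qquad\bm R_x=\sqrt\tau\,(\bm U_x-\bm U_{x^-})\quad(x\ne x_*).
\]
Stack the symmetric matrices $\bm R_x$ vertically into a matrix $\bm R$, and let $\bm\Gamma_i=\bm R\bm R^\top$. Telescoping along the tree gives $(\bm v(x)\otimes\bm I)^\top\bm R=\bm U_x$, and hence
\begin{equation}\label{eq:onestep}
(\bm v(x)\otimes\bm I)^\top\,\bm\Gamma_i\,(\bm v(x)\otimes\bm I)=(\mathsf P_x\bm C)(H_i).
\end{equation}
By the triangle inequality and \eqref{eq:ps},
\[
\|\bm\Gamma_i\|_F=\Big\|\sum_x\bm R_x^2\Big\|_F\le\|(\mathsf P_{x_*}\bm C)(H_i)\|_F+\tau\sum_{x\ne x_*}\|(\mathsf P_x\bm C-\mathsf P_{x^-}\bm C)(H_i)\|_F.
\]
Take the $L_2$ norm over $H_i$, apply Lemma~\ref{lem:planes}, and then take the $L_2$ norm over the other arguments. This gives
\[
\|\bm\Gamma_i\|_{L_2}\le\Big(3+\tau\cdot\frac{21}{M}\cdot\frac{kN}{2}\Big)\|\bm\Gamma_{i-1}\|_{L_2}\le14\,\|\bm\Gamma_{i-1}\|_{L_2}.
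\]
Since $\|\bm\Gamma_0\|_{L_2}\le r$, there is $\bm H$ for which $\bm\Gamma=\bm\Gamma_\ell(\bm H)$ satisfies $\|\bm\Gamma\|_F\le14^\ell r$. Fix this $\bm H$.

\emph{Truncation.} Let $\bm v(\bm x)=\bm v(x_\ell)\otimes\cdots\otimes\bm v(x_1)$. The operators $\mathsf P_x$ are linear, so repeated use of \eqref{eq:onestep} gives
\[
(\bm v(\bm x)\otimes\bm I)^\top\,\bm\Gamma\,(\bm v(\bm x)\otimes\bm I)=\E_{\bm u}\bm B(\bm b(\bm H,\bm x,\bm u))\qquad\forall\bm x\in\Omega^E.
\]
The quadratic form $\bm v\mapsto\langle\bm F,(\bm v\otimes\bm I)^\top\bm\Gamma(\bm v\otimes\bm I)\rangle$ has a matrix $\bm K$ with $\bm0\preceq\bm K\preceq14^\ell r(\tr\bm F)\bm I$.

Expand $\bm v(\bm x)=\sum_{T\subseteq E}\bm v_T(\bm x)$, where $\bm v_T$ has the factor $\bm v^\circ(x_e)$ for $e\in T$ and the factor $\bm e_{x_*}$ for $e\notin T$. These terms are mutually orthogonal, and $\bm v_T$ is $T$-local with norm at most $\beta^{|T|}$. Let $\bm v_\le=\sum_{|T|\le D}\bm v_T$ and $\bm q=\bm K^{1/2}\bm v_\le$. Then $\bm q$ has degree at most $D$, and
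\[
\big|\bm v^\top\bm K\bm v-\|\bm q\|_2^2\big|=\big|(\bm v-\bm v_\le)^\top\bm K(\bm v+\bm v_\le)\big|\le2^{\ell/2}\beta^D\cdot14^\ell r\tr\bm F\cdot2\cdot2^{\ell/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}

We use the factorization theorem of \cite{gouveia} with a normalization in the spirit of \cite{briet}. A proof is given in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:factor}
Let $\mathcal R$ be a semidefinite relaxation of size $r$, and let $\mathcal P\subseteq\mathcal R$ be finite and nonempty. There are matrices $\bm B_P\succeq\bm0$ of order $r+1$, with $\tr\bm B_P\le r+1$ for $P\in\mathcal P$, such that the following holds. For every affine function $\varphi$ that is nonnegative on $\mathcal R$, there is $\bm F\succeq\bm0$ with $\tr\bm F\le\max_{\mathcal P}\varphi$ and $\varphi(P)=\langle\bm F,\bm B_P\rangle$ for all $P\in\mathcal P$.
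\end{lemma}

\paragraph{Parameters}
Let $\gamma=h_0/1200$, and fix $\epsilon$ and $p$ as in the theorem. Then $h_0p\ge3600$. Let $m$ be the largest even integer for which $3\ell+1=9m/2+1\le p$. Then $m\ge p/5$ and $D\ge h_0p/100\ge2$. From now on $\Lambda$ is large, and implicit constants may depend on $p$ and $\epsilon$. Set
\[
J=\lceil\Lambda^{1/3}\rceil,\qquad M=\Big\lfloor\frac{J}{8m}\Big\rfloor,\qquad\bar t=96pJ^2,\qquad\lambda=\frac{\Lambda}{m+1}.
\]
Let $N=2^k$ be the largest power of two not exceeding $\Lambda^{1/3-\epsilon/2}$, and let $\delta=2C_0^\ell k/N$. The dataset $\mathcal D(p,J)$ has $O(\Lambda^{10/3})\le\Lambda^4$ points, and $\bar t\le\Lambda$. Moreover $\beta^2=k^2N/M\le\Lambda^{-\epsilon/3}$, so $N\le M$ and
\begin{equation}\label{eq:beta}
\beta^D\le\Lambda^{-\epsilon D/6}\le\Lambda^{-2\gamma\epsilon p}.
\end{equation}

\paragraph{Classifiers}
We use one coordinate of $\R^p$ with index $0$, and three coordinates for each edge. All other coordinates are set to zero. For $\bm b\in\mathcal B^E$, let $\bm w(\bm b)=4J\,(1,\bm b)$, and let $\bm z(\bm b)$ be the indicator vector of the datapoints with $\bm a_i^\top\bm w(\bm b)<1$. Thus the datapoint $\bm g/(4J)$ has indicator one exactly when $\bm g^\top(1,\bm b)<1$. Since $\|\bm w(\bm b)\|_2^2\le16J^2(1+18\ell)\le\bar t$, every relaxation contains the points $(\bm w(\bm b),\bar t,\bm z(\bm b))$.

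\paragraph{Subsets that cannot be separated}
Let $\bm H=(\bm s_e,h_e)_{e\in E}\in\mathcal H^E$ and $\bm h=(h_e)_{e\in E}$. For $v\in V$, define an integer $j_v$ and a number $\varsigma_v\in[1,2)$ by
\[
2m\big((\partial\bm h)_v+\ind{v=o}\big)=j_v+\varsigma_v.
\]
Define the integer vector $\bm g_v$ through the linear form
\[
\bm g_v^\top\big(w_0,(\bm u_e,y_e)_{e\in E}\big)=2m\sum_{e\in E}\partial_{ve}\,(My_e-\bm s_e^\top\bm u_e)-j_vw_0.
\]
This vector has at most ten nonzero entries. Each is at most $2m(3M+1)+2\le J$ in absolute value, so $\bm g_v/(4J)$ is a datapoint. Let $S_{\bm H}$ be the index set of the $m+1$ distinct datapoints $\bm g_v/(4J)$, $v\in V$, and $\bm e_0/(4J)$.

The columns of $\partial$ sum to zero. Hence
\[
\sum_vj_v=2m-\sum_v\varsigma_v>0\qquad\text{and}\qquad\sum_v\bm g_v+\Big(\sum_vj_v\Big)\bm e_0=\bm0.
\]
No $\bm w\in\R^p$ can therefore satisfy $\bm a_i^\top\bm w\ge1$ for all $i\in S_{\bm H}$. Let $\bm c^{\bm H}$ equal $\lambda$ on $S_{\bm H}$ and zero elsewhere. Then $\bm1^\top\bm c^{\bm H}=\Lambda$ and
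\begin{equation}\label{eq:opt}
\zeta(\bm c^{\bm H})\ge\lambda.
\end{equation}

If $\bm b=\bm b(\bm H,\bm x,\bm u)$, then $My_e-\bm s_e^\top\bm u_e=x_e+h_e$, and so
\[
\bm g_v^\top(1,\bm b)=2m\big((\partial\bm x)_v-\ind{v=o}\big)+\varsigma_v.
\]
Since $\bm x$ is integral, this value is smaller than one exactly when $f_v(\bm x)=1$. Also $\bm e_0^\top(1,\bm b)=1$. Consequently,
\begin{equation}\label{eq:count}
\sum_{i\in S_{\bm H}}z_i\big(\bm b(\bm H,\bm x,\bm u)\big)=f(\bm x)\qquad\text{for all }\bm H,\bm x,\bm u.
\end{equation}

\paragraph{The value of the relaxation}
Let $\mathcal R$ be a relaxation of size $r\le\Lambda^{\gamma\epsilon p}$. We claim that
\begin{equation}\label{eq:claim}
\zeta_{\mathcal R}(\bm c^{\bm H})<\bar t+\lambda\delta\qquad\text{for some }\bm H\in\mathcal H^E.
\end{equation}
Suppose not. Then every affine function
\[
\varphi_{\bm H}(\bm w,t,\bm z)=(t-\bar t)/\lambda+z(S_{\bm H})-\delta
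\]
is nonnegative on $\mathcal R$. The Borel function $\bm z(\bm b)$ takes finitely many values. For each value, choose one point $(\bm w(\bm b),\bar t,\bm z(\bm b))$, and apply Lemma~\ref{lem:factor} to the chosen points. Since $\varphi_{\bm H}$ does not depend on $\bm w$, we obtain a Borel function $\bm B\succeq\bm 0$ and matrices $\bm F_{\bm H}\succeq\bm0$, all of order $r+1$, such that
\[
\langle\bm F_{\bm H},\bm B(\bm b)\rangle=\sum_{i\in S_{\bm H}}z_i(\bm b)-\delta,\qquad\tr\bm B(\bm b)\le r+1,\qquad\tr\bm F_{\bm H}\le m+1.
\]
Take the $\bm H$ given by Proposition~\ref{prop:lifting}, and let $\bm F=\bm F_{\bm H}$. By \eqref{eq:count} and \eqref{eq:beta}, there is $\bm q$ of degree at most $D$ with
\[
\big|f(\bm x)-\delta-\|\bm q(\bm x)\|_2^2\big|\le2\cdot28^\ell(r+1)(m+1)\beta^D=O(\Lambda^{-\gamma\epsilon p})\qquad\forall\bm x\in\Omega^E.
\]
Since $\gamma\epsilon p\ge1$, the right side is at most $1/N$ for large $\Lambda$. Proposition~\ref{prop:sos} then gives $\delta\le C_0^\ell k/N=\delta/2$, a contradiction. This proves \eqref{eq:claim}.

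By \eqref{eq:opt} and \eqref{eq:claim}, the gap of $\mathcal R$ is at least $(\bar t/\lambda+\delta)^{-1}$. Here $\bar t/\lambda=O(\Lambda^{-1/3})$ and $\delta=O(\Lambda^{-1/3+\epsilon/2}\log\Lambda)$. The gap therefore exceeds $\Lambda^{1/3-\epsilon}$ for large $\Lambda$.\qed

\section{Rank-one constraints as cutting planes}\label{sec:cuts}

A single rank-one constraint on the set $S_{\bm H}$ would force $z(S_{\bm H})\ge1$. The difficulty in \S\ref{sec:lower} is that a small formulation cannot do this, even approximately, for all $\bm H$ at once. We now show that the relevant sets are easy to find once $\bm c$ is known.

\begin{lemma}\label{lem:cut}
Let $\bm d\in\R_+^n$ satisfy $\bm1^\top\bm d=1$ and $\supp(\bm d)\subseteq L\in\mathcal L$. Then every point of $\mathcal R_{\mathcal L}$ satisfies $z(L)\ge1-\|\bm A^\top\bm d\|_2^2\,t$.
\end{lemma}
\begin{proof}
Let $\bm y=\bm A^\top\bm d$, $s=\bm y^\top\bm w$ and $q=\bm y^\top\bm W\bm y$. Then $s^2\le q\le\|\bm y\|_2^2\,t$, so it suffices to show $z(L)\ge1-q$. We may assume $q<1$, and then $s<1$. We have $\bm d^\top\bm x=1-s>0$ and $\bm d^\top\bm X\bm d=1-2s+q>0$. Constraint \eqref{eq:rankone} gives $z(L)(1-2s+q)\ge(1-s)^2$. The claim follows from the identity
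\[
(1-s)^2-(1-q)(1-2s+q)=(s-q)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
We maintain residual penalties, initially equal to $\bm c$. At step $j$, let $I_j$ be the set of points with positive residual penalty. If $I_j=\emptyset$, set $\bm w^j=\bm0$ and $t_j=0$, and stop. Otherwise let $\bm y^j$ be the point of least norm in $\conv\{\bm a_i:i\in I_j\}$. Using Carath\'eodory's theorem, write it as a convex combination of affinely independent points, with index set $L_j\subseteq I_j$. There are two cases.

\noindent$\bullet$ \emph{Case 1: $\bm y^j=\bm0$.} Then $|L_j|\le p+1$. Set $t_j=\infty$.

\noindent$\bullet$ \emph{Case 2: $\bm y^j\ne\bm0$.} Optimality gives $\bm a_i^\top\bm y^j\ge\|\bm y^j\|_2^2$ on $I_j$, with equality on $L_j$. Thus the points of $L_j$ lie in a hyperplane, and $|L_j|\le p$. Set $\bm w^j=\bm y^j/\|\bm y^j\|_2^2$ and $t_j=\|\bm w^j\|_2^2=1/\|\bm y^j\|_2^2$. Then $\bm a_i^\top\bm w^j\ge1$ for all $i\in I_j$.

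Let $\mu_j$ be the least residual penalty in $L_j$, and subtract $\mu_j$ from the residual penalty of every point in $L_j$. Each step removes a point from $I_j$, so there are at most $n$ sets $L_j$. Let $\mathcal L$ be their collection. Each step solves a convex quadratic program and finds a basic solution of a linear system, so the procedure runs in polynomial time.

Let $(\bm w,t,\bm z)\in\mathcal R_{\mathcal L}$, and let $j$ be the first step with $t_j\le(p+1)t$. Such a step exists, because the last step has $t_j=0$. For $l<j$, Lemma~\ref{lem:cut} gives $z(L_l)\ge1$ in Case 1 and $z(L_l)\ge1-t/t_l\ge p/(p+1)$ in Case 2. In both cases $|L_l|\le(p+1)z(L_l)$. The classifier $\bm w^j$ pays penalties only outside $I_j$, and these penalties were used up in the earlier steps. Therefore
\[
\zeta(\bm c)\le t_j+\sum_{l<j}\mu_l|L_l|\le(p+1)\Big(t+\sum_{l<j}\mu_lz(L_l)\Big)\le(p+1)(t+\bm c^\top\bm z),
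\]
where the last inequality uses $\sum_{l:\,i\in L_l}\mu_l\le c_i$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For semidefinite relaxations of the 0--1 loss SVM that do not depend on the penalties, we have determined the worst-case trade-off between size and gap in large fixed dimension, up to a constant in the exponent of the size. A relaxation of linear size attains gap $O(\Lambda^{1/3})$. Improving this gap by a factor $\Lambda^\epsilon$ costs size $\Lambda^{\Theta(\epsilon p)}$, which is achieved by enumerating directions of the classifier. Rank-one constraints chosen for the objective at hand avoid this cost and attain the factor $p+1$.

The lower bound is asymptotic, and the constant $\gamma$ that we obtain is small. It does not apply to branch-and-bound, or to formulations that depend on $\bm c$. It also makes no claim about typical data or about the statistical quality of the resulting classifiers. The exact constant in the exponent, and the behavior in small dimensions, remain open.

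\appendix

\section{Proof of Lemma~\ref{lem:factor}}\label{sec:appendix}

Write $\mathcal R$ as the projection of $\mathcal S=\{\bm y\in\mathcal V:\bm M(\bm y)\succeq\bm0\}$, where $\mathcal V$ is an affine space and $\bm M$ is an affine map into the symmetric matrices of order $r$. Choose a point of $\mathcal S$ at which $\bm M$ has maximum rank, and let $U$ be the range of $\bm M$ at that point. Taking midpoints shows that the range of $\bm M(\bm y)$ is contained in $U$ for every $\bm y\in\mathcal S$. This containment is an affine condition on $\bm y$, and we add it to the definition of $\mathcal V$. Then $\mathcal S$ is defined by the restriction of $\bm M$ to $U$, and this restricted inequality is strictly feasible.

By conic duality, every affine function $\varphi$ that is nonnegative on $\mathcal R$ agrees on $\mathcal S$ with $\langle\bm F',\bm M(\bm y)\rangle+\varphi_0$, for some $\bm F'\succeq\bm0$ and $\varphi_0\ge0$. Choose a preimage $\bm y_P\in\mathcal S$ of each $P\in\mathcal P$, and set
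\[
\bm B_P=\begin{pmatrix}\bm M(\bm y_P)&\bm0\\\bm0^\top&1\end{pmatrix},\qquad\bm F=\begin{pmatrix}\bm F'&\bm0\\\bm0^\top&\varphi_0\end{pmatrix}.
\]
Then $\varphi(P)=\langle\bm F,\bm B_P\rangle$.

It remains to normalize. Compress all matrices to the sum of the ranges of the $\bm B_P$, and let $\bar{\bm B}\succ\bm0$ maximize the determinant over $\conv\{\bm B_P:P\in\mathcal P\}$. Replace $\bm B_P$ by $\bar{\bm B}^{-1/2}\bm B_P\bar{\bm B}^{-1/2}$ and $\bm F$ by $\bar{\bm B}^{1/2}\bm F\bar{\bm B}^{1/2}$. The inner products do not change, and the maximizer becomes $\bm I$. The first-order optimality condition gives $\tr(\bm B_P-\bm I)\le0$, so $\tr\bm B_P\le r+1$. Since $\bm I$ is a convex combination of the $\bm B_P$, we also have $\tr\bm F=\langle\bm F,\bm I\rangle\le\max_{\mathcal P}\varphi$. Padding with zeros restores the order $r+1$.\qed

\end{document}
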